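# ONE FIXED PRECONDITIONER FOR ALL STEPS OF AN ITERATION WITH NONLINEAR INNER SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for saddle point problems often apply a preconditioner through a nonlinear inner iteration for a symmetric positive definite matrix $H$. Bank, Welfert and Yserentant showed that each single application agrees with some symmetric positive definite matrix close to $H$. We show that one matrix can be made to serve for the whole outer iteration. Assume that products with $H$ are available and that each call of the inner iteration reduces the error in the energy norm by a known factor $\beta<1$. We give a randomized procedure whose answers to $k$ adaptively chosen right hand sides agree exactly with one symmetric positive definite matrix. With any prescribed probability below one, this matrix lies within any prescribed relative distance of $H$. Worst case estimates for fixed preconditioners therefore carry over, whatever the outer method. As $k\to\infty$, the cost per right hand side is asymptotic to $\ln\ln k/(2\ln(1/\beta))$ calls. Among coordinate free procedures this is optimal, including the constant, and the deterministic optimum is $\ln k/(2\ln(1/\beta))$. If the inner iteration instead contracts the Euclidean residual, a bounded average number of calls yields one fixed, generally nonsymmetric, matrix. The procedures store $O(k)$ vectors and are analyzed in exact arithmetic.

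**Key words.** Inner and outer iterations, variable preconditioning, saddle point problems, lower bounds.

**AMS subject classifications.** 65F08, 65F10, 65N22, 68W20.

## 1. Introduction.

Iterative methods for the saddle point system

$$M\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}A&B^t\\ B&0\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix},\tag{1.1}$$

and for many other problems, require in every step an approximate solution of

$$Hd=c.\tag{1.2}$$

Here $H$ is a fixed symmetric positive definite $m\times m$ matrix, such as $A$ or an approximate Schur complement, and we assume that it can be multiplied with vectors. The approximation comes from an inner iteration $\Psi$, of which we assume only that

$$\|H^{-1}c-\Psi(c)\|_H\le\beta\,\|H^{-1}c\|_H\tag{1.3}$$

for all $c$, with a known $\beta\in(0,1)$. As usual, $(x,y)$ is the Euclidean inner product, $\|x\|_H^2=(x,Hx)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The map $\Psi$ may be nonlinear and may depend on all that has happened before the call.

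Bank, Welfert and Yserentant [3, Lemma 4.2] proved that for each $c$ there is a symmetric positive definite $\hat C$ with $\hat C\Psi(c)=c$ and $\|I-\hat C^{-1/2}H\hat C^{-1/2}\|\le\beta$. This matrix changes from step to step. They could use it because one of their estimates holds in a norm that is independent of $\hat C$. It is of no help for estimates based on polynomials in the preconditioned matrix, and these include the standard estimates for Krylov methods.

We ask whether the lemma can be made to hold for all steps at once. The outer method presents *requests* $c_1,c_2,\dots,c_k$. Each must receive its *answer* $\hat d_j$ before the next one is chosen. For $0<\epsilon<1$, we call the answers *$\epsilon$-consistent* if there is a single symmetric positive definite $\hat C$ with

$$\hat C\hat d_j=c_j\quad(1\le j\le k),\qquad \|I-\hat C^{-1/2}H\hat C^{-1/2}\|\le\epsilon .\tag{1.4}$$

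In that case the unmodified outer method runs exactly as it would with the fixed preconditioner $\hat C$. Accuracy alone does not give (1.4), since accurate answers need not depend linearly or symmetrically on the requests.

Inner and outer iterations have mostly been analyzed one outer method at a time. See [11] for the Chebyshev iteration, [5] for the Uzawa method, and [2] [12] [16] [19] for flexible Krylov methods. For a fixed inner tolerance, the conjugate gradient bounds in [12] [16] are essentially of steepest descent type, and Knyazev and Lashuk [14] showed that a variable preconditioner can destroy the acceleration. Güttel and Nyman [13] recently obtained an Elman-type bound for flexible GMRES. Accelerated rates are known for the Lanczos method with highly accurate inner solves [8], and at fixed accuracy for specially designed methods with known spectral parameters [15]. For methods that see only inexact gradients, a fixed relative error rules out the accelerated rate [23]; products with $H$ take us outside that class.

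Closest to our question is the work of Notay [16], who compares flexible conjugate gradients with a method having a fixed perturbed preconditioner, partly on heuristic grounds. Collecting all inner errors in one nonsymmetric perturbation is also standard for inexact Arnoldi processes; see [10] and [13, (2.9)]. For inner tolerance $\eta$, that perturbation is bounded by $\eta\sqrt k$.

In section 2 we construct a symmetric $\hat C$, and obtain (1.4) with an inner tolerance of order $\epsilon/\sqrt k$. Our main result, in section 3, is that a tolerance of order $\epsilon/\sqrt{\ln k}$ suffices with high probability, provided that earlier inner solutions are recycled and a coin decides when each inner iteration stops. In section 4 we replace the coin by a test on the inner residuals. This removes the dependence on $k$ in two cases: when $\Psi$ contracts the Euclidean residual, where symmetry of the matrix is given up, and when some bound on the condition number of $H$ is known. In section 5 we prove that the costs in sections 2 and 3 are asymptotically optimal for deterministic and randomized coordinate free procedures, respectively. Section 6 contains applications to (1.1).

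## 2. Construction of the Preconditioner.

For $0<\tau<1$ let

$$\nu(\tau)=\lceil\ln\tau/\ln\beta\rceil .$$

Starting from $w=0$, $\nu(\tau)$ steps of $w\leftarrow w+\Psi(c-Hw)$ solve $Hw=c$ with relative error at most $\tau$ in the energy norm. We call this a *$\tau$-solve*.

Our procedure has a tolerance $\eta\le1/4$ and a *rule*, which says either "stop" or "continue". It stores two matrices $Q$ and $Y$, initially without columns, and a subspace $\mathcal W$, initially $\{0\}$. A request $c$ is treated as follows.

**Step 1:** *Compute $q=c-Q(Y^tQ)^{-1}Y^tc$. If $q=0$, go to Step 5.*

**Step 2:** *Enlarge $\mathcal W$ by the result of an $\eta$-solve of $Hw=q$. Compute the Galerkin approximation $y\in\mathcal W$, defined by $(q-Hy,w)=0$ for all $w\in\mathcal W$.*

**Step 3:** *Consult the rule. If it says continue, enlarge $\mathcal W$ by the result of a $\frac14$-solve of $Hw=q-Hy$, recompute $y$, and repeat Step 3.*

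**Step 4:** *Append $q/\|y\|_H$ to $Q$ and $y/\|y\|_H$ to $Y$.*

**Step 5:** *Return $\hat d=Y(Q^tY)^{-1}(Y^tQ)^{-1}Y^tc$.*

Projection onto earlier solutions, as in Step 2, is a familiar device [9]. The matrix (2.1) below is a BFGS update with several secant equations [20].

**Lemma 2.1.** *The procedure is well defined. After any number of completed requests, the matrix*

$$\hat C=H-HYY^tH+QQ^t\tag{2.1}$$

*is symmetric positive definite and maps every answer given so far to its request. If*

$$E=H^{-1/2}(Q-HY)\tag{2.2}$$

*satisfies $\|E\|\le2\epsilon/7$, the answers are $\epsilon$-consistent.*

*Proof.* We show by induction that $Y^tHY=I$ and that $Y^tQ$ is unit lower triangular. Step 1 gives $Y^tq=0$. The columns of $Y$ lie in $\mathcal W$, so $Y^tHy=Y^tq=0$. If $q\neq0$, then $y\ne0$ because its relative error is less than one, and $(q,y)=\|y\|_H^2$. Step 4 therefore preserves both properties.

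Let $Q_0,Y_0$ be the stored matrices at the time when a request $c$ is answered. Then $c=Q_0a$ for some $a$, and

$$\hat d=Y_0(Q_0^tY_0)^{-1}a .$$

Since $\hat d$ lies in the range of $Y$, we have $(H-HYY^tH)\hat d=0$. Moreover $Q_0^t\hat d=a$, and all later columns of $Q$ are orthogonal to the range of $Y_0$. Hence $\hat C\hat d=Q_0a=c$.

The matrix $\bar Y=H^{1/2}Y$ has orthonormal columns, and $H^{-1/2}Q=\bar Y+E$. Thus

$$H^{-1/2}\hat CH^{-1/2}=I-\bar Y\bar Y^t+(\bar Y+E)(\bar Y+E)^t=(I+E\bar Y^t)(I+E\bar Y^t)^t .$$

Because $\det(I+E\bar Y^t)=\det(I+\bar Y^tE)=\det(Y^tQ)=1$, the matrix $\hat C$ is positive definite. If $\|E\|\le2\epsilon/7$, the eigenvalues of $\hat C^{-1}H$ lie between $(1+2\epsilon/7)^{-2}$ and $(1-2\epsilon/7)^{-2}$. The first number is at least $1-\epsilon$. The second is at most $1+\epsilon$, by convexity in $\epsilon$ and $49/25<2$. □

It remains to keep the inner errors from accumulating in one direction. Number the consultations of the rule $i=1,2,\dots$ through the whole run. Suppose that at consultation $i$ the current request has already been continued $s$ times, and let $\rho$ be the value that $\|y\|_H$ had after Step 2 for this request. Put

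$$v_i=\frac{7\cdot4^s}{8\eta\rho}\,H^{-1/2}(q-Hy).\tag{2.3}$$

Let $V$ be the matrix with columns $v_i$. Let $V_c$ consist of those columns at which the rule said continue.

**Lemma 2.2.** *For every rule, $\|v_i\|\le1$. After each completed request,*

$$\|E\|\le\tfrac87\,\eta\,\|V\|,\tag{2.4}$$

*and for every matrix $R$ with $\|R\|\le1$,*

$$\|RV_c\|\le1+\tfrac14\|RV\|.\tag{2.5}$$

*Proof.* Let $P_i$ be the orthogonal projector onto $H^{1/2}\mathcal W$ at consultation $i$, and let $\bar q=H^{-1/2}q$. Then $H^{1/2}y=P_i\bar q$. The Galerkin approximation is the best one in $\mathcal W$, so

$$\|(I-P_i)\bar q\|\le4^{-s}\eta\|\bar q\|,\qquad \rho\ge\sqrt{1-\eta^2}\,\|\bar q\|\ge\tfrac78\|\bar q\| .$$

This gives $\|v_i\|\le1$. Enlarging $\mathcal W$ cannot decrease $\|y\|_H$. Each column of $E$ is therefore a column of $V$, a different one each time, multiplied by a factor between $0$ and $8\eta/7$. This proves (2.4).

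The ranges of the $P_i$ are nested, and $P_iv_i=0$. If the rule says continue at $i$, then $v_{i+1}=4(I-P_{i+1})v_i$, that is,

$$v_i=(P_{i+1}-P_i)v_i+\tfrac14v_{i+1}.$$

The vectors $(P_{i+1}-P_i)v_i$ are mutually orthogonal and have norm at most one. Hence $V_c=U+\frac14V'$, where $\|U\|\le1$ and $V'$ is a submatrix of $V$. This implies (2.5). □

For the rule that always stops, $\|V\|\le\sqrt k$. The two lemmas then yield

**Theorem 2.3.** *If $\eta=\epsilon/(4\sqrt k)$ and the rule always stops, the answers to any $k$ requests are $\epsilon$-consistent. At most $k\,\nu(\eta)$ calls of $\Psi$ are made.*

## 3. A Random Number of Inner Iterations.

By (2.5), the columns of $V_c$ carry only a small part of a large $\|V\|$. If they are chosen at random, they also form a representative sample of $V$. These two facts are compatible only when $\|V\|$ is small.

Geometrically distributed stopping times are known from the removal of bias in simulation [17], although they serve another purpose here. The concentration argument is the trace exponential method of [1] [21].

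**Theorem 3.1.** *Let $0<\epsilon,\delta<1$ and*

$$\eta\le\frac{\epsilon}{8\sqrt{3+\ln(2k/\delta)}}.\tag{3.1}$$

*Let the rule be the toss of a fair coin, independent of the past. The requests and the inner iteration may depend on all earlier tosses. Then the answers to $k$ requests are $\epsilon$-consistent with probability at least $1-\delta$. The expected number of calls of $\Psi$ is at most*

$$k\,\bigl(\nu(\eta)+\nu(1/4)\bigr).\tag{3.2}$$

*Proof.* A request that reaches Step 3 is continued once on average. This gives (3.2), and shows that the total number $T$ of tosses has expectation at most $2k$.

Put $\xi_i=1$ if toss $i$ says stop, and $\xi_i=-2$ otherwise. Set $v_i=0$ for $i>T$. With $\phi=(1+\sqrt5)/2$, define

$$X_i=(\ln\phi)\sum_{l\le i}\xi_lv_lv_l^t .$$

The vector $v_i$ is determined before toss $i$. The convex function $(\phi^x+\phi^{-2x})/2$ equals one at $x=0$ and at $x=1$, so it is at most one at $x=\|v_i\|^2$. Writing $\mathbb E_i$ for the expectation given everything before toss $i$, we obtain

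$$\mathbb E_i\exp(X_i-X_{i-1})\le I .$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Z}\le\operatorname{tr}(e^Xe^Z)$ for symmetric $X$ and $Z$. It follows that

$$\mathbb E_i\operatorname{tr}e^{X_i}\le\operatorname{tr}e^{X_{i-1}},$$

and by Fatou's lemma $\mathbb E\operatorname{tr}e^{X_T}\le m$.

The rank of $X_T$ is at most $T$, so at least $m-T$ of its eigenvalues vanish. Therefore

$$Z=\operatorname{tr}e^{X_T}-m+T$$

is nonnegative, and $Z\ge e^\lambda$ for every positive eigenvalue $\lambda$ of $X_T$. Also $\mathbb EZ\le2k$. Let $\Lambda=\ln(2k/\delta)$. By Markov's inequality, $X_T\le\Lambda I$ with probability at least $1-\delta$.

Now $X_T=(\ln\phi)(VV^t-3V_cV_c^t)$ and $1/\ln\phi<2.1$. On the event $X_T\le\Lambda I$, inequality (2.5) with $R=I$ gives

$$\|V\|^2\le3\left(1+\tfrac14\|V\|\right)^2+2.1\Lambda\le6+\tfrac38\|V\|^2+2.1\Lambda .$$

Hence $\|V\|^2\le4(3+\Lambda)$. By (2.4) and (3.1), $\|E\|\le2\epsilon/7$, and Lemma 2.1 applies. □

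The constants are moderate. For $k=10^4$, $\epsilon=1/2$ and $\delta=10^{-6}$, the tolerance $\eta=10^{-2}$ is admissible. In the exceptional event the outer method still runs with a fixed symmetric positive definite preconditioner; only the bound on its distance from $H$ is lost.

The cost can also be bounded in advance. If the run is abandoned after more than $k/\delta$ continuations, it never uses more than $k\nu(\eta)+O(k)$ calls, and it fails with probability at most $2\delta$.

## 4. Inner Iterations Controlled by the Residual.

The vectors $v_i$ cannot be computed. Suppose, however, that the inner products of the vectors $u_i=Rv_i$ can be computed, for some fixed $R$ with $\|R\|\le1$. Then the coin is not needed. Start with $D=9I$ and use the rule

$$\begin{aligned}&\text{if }(u_i,D^{-1}u_i)\le\tfrac12,\ \text{ stop and set }D\leftarrow D-u_iu_i^t;\\&\text{otherwise continue and set }D\leftarrow D+6u_iu_i^t.\end{aligned}\tag{4.1}$$

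By the Sherman–Morrison–Woodbury formula, only the numbers $(u_i,u_l)$ enter the test. The rule is modeled on the barrier method of [4], and the counting argument on that of [6].

**Lemma 4.1.** *Under rule (4.1), the number $n_c$ of continuations never exceeds the number $n_s$ of stops. After each completed request, $\|RV\|\le10$.*

*Proof.* At a stop, $D-u_iu_i^t\ge D/2$, so $D$ stays positive definite. A stop multiplies $\det D$ by at least $1/2$, and a continuation multiplies it by at least $4$. Since $\|u_i\|\le1$,

$$n_c\ln4-n_s\ln2\le\ln\det(D/9)\le\operatorname{tr}(D/9-I)\le\tfrac23n_c .$$

As $\ln4-2/3>\ln2$, we get $n_c\le n_s$. In particular, every request is completed.

At such a time,

$$0<D=9I+7RV_cV_c^tR^t-RVV^tR^t .$$

By (2.5), the number $x=\|RV\|$ satisfies $x^2\le9+7(1+x/4)^2$. This fails for all $x\ge10$. □

**Theorem 4.2.** *Suppose that $\chi^{-2}G\le H\le G$, where $\chi$ is known and systems with the symmetric positive definite matrix $G$ can be solved. With $\eta=\epsilon/(40\chi)$, a deterministic rule makes the answers to any number of requests $\epsilon$-consistent. For every $j$, the first $j$ requests cost at most $j(\nu(\eta)+\nu(1/4))$ calls.*

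*Proof.* Take $R=G^{-1/2}H^{1/2}$, so that $\|R\|\le1$ and $\|R^{-1}\|\le\chi$. By (2.3), the numbers $(u_i,u_l)$ are known multiples of $G^{-1}$ inner products of residuals $q-Hy$. Lemma 4.1 gives $\|V\|\le10\chi$, and Lemmas 2.1 and 2.2 finish the proof. □

The cost grows only like $\ln\chi$, so $G$ may be very crude. In practice, inner iterations are usually stopped on the Euclidean residual. For these we need neither $G$ nor symmetry of $H$.

**Theorem 4.3.** *Let $H$ be any nonsingular matrix, and replace (1.3) by*

$$\|c-H\Psi(c)\|\le\beta\|c\| .$$

*There is a deterministic procedure with the following property. For every $j$, it answers the first $j$ requests with at most $j(\nu(\epsilon/10)+\nu(1/4))$ calls, and there is one nonsingular matrix $\hat C$ with*

$$\hat C\hat d_l=c_l\quad(1\le l\le j),\qquad\|I-H\hat C^{-1}\|\le\epsilon .$$

*Proof.* Measure the accuracy of a $\tau$-solve by its residual, take $\eta=\epsilon/10$, and modify the procedure as follows. In Step 1, compute $q=c-QQ^tc$ and, if it is nonzero, scale it to unit length. In Steps 2 and 3, let $y$ minimize $\|q-Hy\|$ over $\mathcal W$. In Step 4, append $q$ and $y$ without scaling. In Step 5, return $YQ^tc$.

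Put $v_i=4^s(q-Hy)/\eta$ and $E=Q-HY$. The proof of Lemma 2.2, with $P_i$ the projector onto $H\mathcal W$, gives $\|v_i\|\le1$, inequality (2.5), and $\|E\|\le\eta\|V\|$. The $v_i$ are now computable, so rule (4.1) applies with $R=I$. Thus $\|E\|\le\epsilon$.

Since $Q^tQ=I$, the nonsingular matrix

$$\hat C^{-1}=H^{-1}(I-EQ^t)$$

maps $Q$ to $Y$, and hence every request to its answer. Finally, $\|I-H\hat C^{-1}\|=\|E\|\le\epsilon$. □

We add a count of the remaining work. Each call of $\Psi$ comes with one product with $H$. The space $\mathcal W$ has dimension at most $2k$, in Theorem 3.1 on average. The procedures therefore store $O(k)$ vectors and spend $O(k^2m)$ operations on projections, as untruncated flexible Krylov methods do. A long memory is inherent in the problem, since a request may repeat any earlier one and must then receive the same answer. We have not studied rounding errors.

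## 5. Examples Showing That the Estimates Are Sharp.

Let $w_1,w_2,\dots$ be the vectors returned by $\Psi$. We call a procedure *coordinate free* if it has the following three properties.

1. Each argument passed to $\Psi$ is a linear combination of the requests $c_j$ and the vectors $Hw_i$ known so far.
2. Each answer is a linear combination of the $w_i$.
3. All coefficients and decisions depend only on the numbers $(c_j,w_i)$ and $(Hw_i,w_l)$, and possibly on random bits.

These inner products are invariant under a change of basis, as are (1.3) and (1.4). The procedures of Theorems 2.3 and 3.1 are coordinate free, since $q=0$ can be recognized by the $\eta$-solve returning zero. Those of section 4 are not.

The examples use $H=I$ in a space of large dimension. Fix $b\in(0,\beta)$ and put

$$\gamma=\frac{\sqrt{(\beta^2-b^2)(1-b^2)}}{b},\qquad r=\frac{\epsilon}{\sqrt{1-\epsilon^2}},\qquad\omega=\sqrt{\frac{\pi e}2}\;\frac r\gamma .$$

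A *block* consists of $\ell$ consecutive requests

$$c_j=u_j+s_jz,\qquad1\le j\le\ell,\qquad s\in[-\gamma,\gamma]^\ell .$$

The vectors $u_1,\dots,u_\ell,z,g_1,g_2,\dots$ are orthonormal, and orthogonal to the space $\mathcal O$ used for earlier blocks. The argument of the $i$th call within the block can be written as $a_i+p_i+\sigma_iz$, with $a_i\in\mathcal O$ and $p_i$ in the span of the $u_j$ and $g_1,\dots,g_{i-1}$. As long as

$$\sigma_i^2\le(\beta^2-b^2)\|p_i\|^2\tag{5.1}$$

holds, $\Psi$ returns

$$w_i=a_i+h_i,\qquad h_i=(1-b^2)p_i+b\sqrt{1-b^2}\,\|p_i\|\,g_i .\tag{5.2}$$

The squared error is $b^2\|p_i\|^2+\sigma_i^2\le\beta^2\|p_i\|^2$, so (1.3) holds. From the first violation of (5.1) to the end of the block, $\Psi$ returns exact solutions.

We use Vaaler's theorem [22]: the intersection of a cube $[-\gamma,\gamma]^n$ with any $\ell$-dimensional linear subspace has $\ell$-dimensional volume at least $(2\gamma)^\ell$.

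**Lemma 5.1.** *Fix a deterministic coordinate free procedure and the run before the block. Let $N$ be the number of calls made in the block when $s=0$. If $s$ is uniformly distributed in $[-\gamma,\gamma]^\ell$, the answers in the block fail to be $\epsilon$-consistent with probability at least*

$$b^N-(\omega/\sqrt\ell)^\ell .$$

*Proof.* Let $p_i$ and $h_i$ refer to the run with $s=0$, in which (5.1) always holds. Let $\alpha_{ij}$ be the coefficient of $c_j$ in the $i$th argument. Then

$$p_i-\sum_j\alpha_{ij}u_j\in\operatorname{span}(h_1,\dots,h_{i-1}).\tag{5.3}$$

Call $s$ *hidden* if

$$\Bigl|\sum_j\alpha_{ij}s_j\Bigr|\le\sqrt{\beta^2-b^2}\,\|p_i\|\qquad(1\le i\le N).\tag{5.4}$$

The vectors (5.2) are orthogonal to $z$, so their inner products with the requests do not depend on $s$. By induction on $i$, the run for a hidden $s$ has the same $w_i$ and the same answers as the run for $s=0$. In particular, all its answers are orthogonal to $z$.

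We first show that $s$ is hidden with probability at least $b^N$. The $u_j$ and the nonzero $h_i$ are linearly independent. A call with $p_i=0$ therefore has $h_i=0$ and $\alpha_{ij}=0$ for all $j$, and it can be discarded. So assume that all $p_i\neq0$. The normalized vectors $h_i$ are

$$\bar h_i=\sqrt{1-b^2}\;p_i/\|p_i\|+bg_i .$$

Use $u_1,\dots,u_\ell,g_1,\dots,g_N$ as coordinates in their span. In this space let $\mathcal S$ be the orthogonal complement of the $\bar h_i$, and let $P$ be the orthogonal projector onto $\mathcal S$. By triangularity,

$$b^N=|\det(u_1,\dots,u_\ell,\bar h_1,\dots,\bar h_N)|=\operatorname{vol}(Pu_1,\dots,Pu_\ell)\,\operatorname{vol}(\bar h_1,\dots,\bar h_N),$$

and the last factor is at most one. The map $x\mapsto s$, $s_j=(x,u_j)$, from $\mathcal S$ to $\mathbb R^\ell$ is the adjoint of $s\mapsto\sum s_jPu_j$. It therefore multiplies volumes by at least $b^N$.

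Let $x\in\mathcal S$ lie in the cube $[-\gamma,\gamma]^{\ell+N}$. By (5.3) and $(x,\bar h_i)=0$, its image $s$ satisfies

$$\Bigl|\sum_j\alpha_{ij}s_j\Bigr|=|(x,p_i)|=\frac{b\,\|p_i\|}{\sqrt{1-b^2}}\,|(x,g_i)|\le\sqrt{\beta^2-b^2}\,\|p_i\| .$$

So $s$ is hidden. By Vaaler's theorem, the hidden points of $[-\gamma,\gamma]^\ell$ have volume at least $b^N(2\gamma)^\ell$, as claimed.

Now suppose that $s$ is hidden and the answers are $\epsilon$-consistent. For $c=\sum s_jc_j$, the vector $\hat C^{-1}c$ is orthogonal to $z$. Hence

$$\|s\|^2=(c,z)\le\|c-\hat C^{-1}c\|\le\epsilon\|c\|=\epsilon\sqrt{\|s\|^2+\|s\|^4},$$

which means $\|s\|\le r$. This ball has volume at most $(2\pi er^2/\ell)^{\ell/2}=(2\gamma)^\ell(\omega/\sqrt\ell)^\ell$. □

A procedure has *budget* $N$ if it never makes more than $N$ calls.

**Theorem 5.2.** *Fix $\beta,\epsilon,\delta\in(0,1)$. Let $N_{\rm det}(k)$ be the least budget of a deterministic coordinate free procedure that answers $k$ requests $\epsilon$-consistently, in every dimension and for all $H$, all $\Psi$ satisfying (1.3), and all requests. Let $N_{\rm ran}(k)$ be the corresponding budget for randomized coordinate free procedures that succeed with probability at least $1-\delta$. Then, as $k\to\infty$,*

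$$N_{\rm det}(k)\sim\frac{k\ln k}{2\ln(1/\beta)},\qquad N_{\rm ran}(k)\sim\frac{k\ln\ln k}{2\ln(1/\beta)} .$$

*Proof.* The upper bounds follow from Theorem 2.3, and from Theorem 3.1 with $\delta/2$ together with the last remark of section 3.

For a deterministic procedure, use one block with $\ell=k$. Lemma 5.1 forces $b^N\le(\omega/\sqrt k)^k$, so

$$N\ge\frac{k\ln(\sqrt k/\omega)}{\ln(1/b)} .$$

Let $k\to\infty$ and then $b\to\beta$.

For the randomized case, fix $\theta\in(0,1/4)$ and consider a procedure with budget at most

$$(1-4\theta)\,\frac{k\ln\ln k}{2\ln(1/b)} .$$

Take $J=\lfloor k/\ell\rfloor$ blocks of length $\ell=\lfloor\ln k/\ln\ln k\rfloor$, followed by zero requests. Then

$$\kappa:=(\omega/\sqrt\ell)^\ell=k^{-1/2+o(1)} .$$

Define $N_0$ by $b^{N_0}=2\kappa$. Since $JN_0\sim k\ln\ln k/(2\ln(1/b))$, the budget is at most $(1-3\theta)JN_0$ for large $k$.

Mark each block independently with probability $\theta$. In a marked block draw $s$ uniformly, and in an unmarked block take $s=0$. Fix the random bits of the procedure. Call a block *cheap* if the number $N$ of Lemma 5.1 is at most $N_0$. This is decided by the run before the block.

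Given that run, a cheap block produces inconsistent answers with probability at least $\theta\kappa$. The probability that there are at least $\theta J$ cheap blocks and that none of them fails is therefore at most $(1-\theta\kappa)^{\theta J}$. This tends to zero, because $\kappa J=k^{1/2+o(1)}$.

On the other hand, an unmarked block that is not cheap uses more than $N_0$ calls, so there are at most $(1-3\theta)J$ such blocks. With probability tending to one, at most $2\theta J$ blocks are marked. In that event at least $\theta J$ blocks are cheap.

Thus the probability of success tends to zero, uniformly in the random bits. By averaging, the same is true for some fixed choice of the vectors $s$. Letting $\theta\to0$ and $b\to\beta$ completes the proof. □

## 6. An Application to Krylov Methods and the Stokes Equations.

Suppose that an outer method uses its preconditioner only through at most $k$ solves, and let one of our procedures supply them. By induction on the requests, the run coincides with the run for the fixed matrix $\hat C$. Since $\hat C$ depends on the run, the estimates that carry over are those valid for *every* matrix within distance $\epsilon$ of $H$.

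For symmetric $K$, the minimax principle shows that the ordered eigenvalues of $\hat C^{-1}K$ are those of $H^{-1}K$ multiplied by factors in $[1-\epsilon,1+\epsilon]$. Bounds that exploit the distribution of the spectrum are therefore retained. The following is an example.

**Corollary 6.1.** *Let $K$ be symmetric positive definite, and let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $H^{-1}K$. Apply the standard preconditioned conjugate gradient method to a system with matrix $K$, with the solves supplied as in Theorem 3.1. With probability at least $1-\delta$, the errors satisfy*

$$\|e_j\|_K\le2\left(\frac{\sqrt{\kappa_\ell}-1}{\sqrt{\kappa_\ell}+1}\right)^{j-\ell}\|e_0\|_K,\qquad\kappa_\ell=\frac{1+\epsilon}{1-\epsilon}\,\frac{\lambda_{m-\ell}}{\lambda_1},$$

*for all $0\le\ell<j\le k$ with $\ell<m$. In the setting of Theorem 4.2, this holds with certainty and for all $j$.*

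*Proof.* Multiply the Chebyshev residual polynomial of degree $j-\ell$ for $[(1-\epsilon)\lambda_1,(1+\epsilon)\lambda_{m-\ell}]$ by the factors $1-\lambda/\hat\lambda$, where $\hat\lambda$ runs through the $\ell$ largest eigenvalues of $\hat C^{-1}K$. At the remaining eigenvalues these factors lie in $[0,1]$. □

The inner tolerance depends neither on $K$ nor on the size of the outlying eigenvalues.

In the same way, Theorem 4.3 turns right preconditioned GMRES into exact GMRES for $KH^{-1}(I-F)$ with $\|F\|\le\epsilon$. Let $\Omega$ be the closed $\epsilon\|KH^{-1}\|$-neighborhood of the numerical range of $KH^{-1}$. By the Crouzeix–Palencia theorem [7], the relative residual after $j$ steps is at most $(1+\sqrt2)\max_\Omega|p|$, for every polynomial $p$ of degree at most $j$ with $p(0)=1$.

We now return to (1.1). Assume that $A$ and $G$ are symmetric positive definite and that

$$\mu_1G\le BA^{-1}B^t\le G,\qquad\mu_1>0.\tag{6.1}$$

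This holds for stable conforming discretizations of the Stokes equations with Dirichlet conditions. There $G$ is the mass matrix for pressures of mean zero, and $\sqrt{\mu_1}$ is the inf-sup constant. The minimal residual method with the preconditioner $\operatorname{diag}(A,G)$ is a standard solver [18], and it needs a fixed symmetric positive definite preconditioner.

**Theorem 6.2.** *Assume (6.1), and let inner iterations satisfying (1.3) be given for $A$ and for $G$. Apply the standard preconditioned minimal residual method to (1.1). Supply the solves as in Theorem 3.1, with $H=\operatorname{diag}(A,G)$, $\epsilon=1/2$ and $k=2j+1$. With probability at least $1-\delta$, the residuals satisfy*

$$\|r_{2j}\|_{H^{-1}}\le2\sqrt3\,\exp\left(-\tfrac27\,j\sqrt{\mu_1}\right)\|r_0\|_{H^{-1}} .$$

*Proof.* The two inner iterations together satisfy (1.3) for $H$. Each eigenvalue of $H^{-1}M$ is $1$, $-\zeta$ or $1+\zeta$, where $\zeta>0$ and $\zeta(1+\zeta)\in[\mu_1,1]$; in particular $\zeta<0.62$. The eigenvalues of $\hat C^{-1}M$ differ from these by factors in $[1/2,3/2]$.

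The polynomial $\psi(\lambda)=\lambda(\lambda-1/4)$ maps the positive eigenvalues into $[1/8,6]$. At a negative eigenvalue it is at most $6$ and at least $\zeta(1+2\zeta)/8\ge\mu_1/8$. Compose $\psi$ with the Chebyshev residual polynomial of degree $j$ for $[\mu_1/8,6]$. The result has degree $2j$, equals one at zero, and is bounded on the spectrum by $2\exp(-2j\sqrt{\mu_1/48})$.

The method minimizes the residual in the $\hat C^{-1}$ norm. Passing to the $H^{-1}$ norm costs a factor $\sqrt3$. □

Finally, consider the iteration of [3, section 4]. With $S=B\hat A^{-1}B^t$, one step computes

$$r=f-Ax-B^ty,\qquad\hat d\approx S^{-1}(B\hat A^{-1}r-g+Bx),$$

and replaces $(x,y)$ by $(x+\hat A^{-1}(r-B^t\hat d),\,y+\hat d)$. The solver for $S$ may be nonlinear. The solver for $A$ has to be a fixed matrix, since otherwise $S$ is not defined. Our procedure removes this restriction.

**Theorem 6.3.** *Assume (6.1), and let an inner iteration satisfying (1.3) be given for $A$. Compute $\hat d$ by $\ell=\lceil2/\sqrt{\mu_1}\rceil$ conjugate gradient steps, started at zero and preconditioned by $G$. Supply all applications of $\hat A^{-1}$ as in Theorem 3.1, with $H=A$, $\epsilon=1/2$ and $k=j(\ell+2)$. With probability at least $1-\delta$, the error after $j$ outer steps satisfies*

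$$\|e_j\|_*\le\sqrt{12/\mu_1}\;2^{-j}\,\|e_0\|_*,\qquad\|(x,y)\|_*^2=\|x\|_A^2+\|y\|_G^2 .$$

*Proof.* With the stated probability, the run is that of a fixed symmetric positive definite $\hat A$ with $\frac23A\le\hat A\le2A$. Then $\frac12\mu_1G\le S\le\frac32G$, so the relative error of $\hat d$ in the $S$ norm is at most

$$2\exp\bigl(-2\ell\sqrt{\mu_1/3}\bigr)\le2e^{-4/\sqrt3}<1/5 .$$

For such $\hat A$ and $\hat d$, [3, Theorems 2.5 and 4.3] state that each step at least halves the error in the norm $(\|x\|_{\hat A}^2+\frac13\|y\|_S^2)^{1/2}$. The square of this norm lies between $\frac16\mu_1\|\cdot\|_*^2$ and $2\|\cdot\|_*^2$. □

## REFERENCES

[1] R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inform. Theory, 48 (2002), pp. 569–579.

[2] O. Axelsson and P. S. Vassilevski, *A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning*, SIAM J. Matrix Anal. Appl., 12 (1991), pp. 625–644.

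[3] R. E. Bank, B. D. Welfert, and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math., 56 (1990), pp. 645–666.

[4] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[5] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

[6] M. B. Cohen, C. Musco, and J. Pachocki, *Online row sampling*, Theory Comput., 16 (2020), article 15.

[7] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 649–655.

[8] M. Dereziński, C. Musco, and J. Yang, *Faster linear systems and matrix norm approximation via multi-level sketched preconditioning*, arXiv:2405.05865, 2024.

[9] P. F. Fischer, *Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 163 (1998), pp. 193–204.

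[10] L. Giraud, S. Gratton, and J. Langou, *Convergence in backward error of relaxed GMRES*, SIAM J. Sci. Comput., 29 (2007), pp. 710–728.

[11] G. H. Golub and M. L. Overton, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math., 53 (1988), pp. 571–593.

[12] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999), pp. 1305–1320.

[13] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

[14] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2008), pp. 1267–1280.

[15] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, *Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks*, arXiv:2106.04469, 2021.

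[16] Y. Notay, *Flexible conjugate gradients*, SIAM J. Sci. Comput., 22 (2000), pp. 1444–1460.

[17] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015), pp. 1026–1043.

[18] T. Rusten and R. Winther, *A preconditioned iterative method for saddlepoint problems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 887–904.

[19] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[20] R. B. Schnabel, *Quasi-Newton Methods Using Multiple Secant Equations*, Tech. Rep. CU-CS-247-83, University of Colorado, Boulder, 1983.

[21] J. A. Tropp, *Freedman's inequality for matrix martingales*, Electron. Commun. Probab., 16 (2011), pp. 262–270.

[22] J. D. Vaaler, *A geometric inequality with applications to linear forms*, Pacific J. Math., 83 (1979), pp. 543–553.

[23] A. Vasin and A. Gasnikov, *Applying potential theory to lower bounds for gradient methods with a relative error oracle*, arXiv:2611.38643, 2026.
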